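# Tight Hardness of Learning Geometric Concepts with Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klivans, Stavropoulos and Vasilyan recently used sandwiching polynomials to learn concepts with intrinsic dimension $k$ and $\sigma$-smooth boundary. Under any subgaussian distribution their algorithms run in time $d^{\widetilde O(k^3\sigma^2/\epsilon^4)}$, even in the testable and distribution-shift models. We show that the exponent can be lowered to $(k\sigma/\epsilon)^2$ and essentially no further, whether or not the algorithm uses polynomials.

We construct an explicit isotropic subgaussian distribution under which statistical query learning has complexity $d^{\Omega(k^2\sigma^2/\epsilon^2)}$, although the learner knows the distribution and the labels are noiseless. Assuming exponential hardness of Learning with Errors, every agnostic learner obeys the same bound, up to logarithmic factors in the exponent. For lighter tails $\exp(-\lambda^{1+\gamma})$, the complexity is exponential in $(k\sigma/\epsilon)^{1+1/\gamma}$. The proof turns the Merlin–Arthur protocol for inner product into a linear projection, so that every parity on $k^2$ bits becomes an $O(k)$-dimensional concept with constant margin.

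## 1 Introduction

Under the Gaussian distribution, a small decision boundary is enough for efficient learning. Klivans, O'Donnell and Servedio [KOS08] showed that concepts of surface area $\sigma$ can be learned agnostically in time $d^{O(\sigma^2/\epsilon^4)}$, however many directions they depend on.

Klivans, Stavropoulos and Vasilyan [KSV26] gave a version of this principle for all strictly subexponential distributions and for more demanding learning models. They constructed sandwiching polynomials with $\mathcal L_s$ error $\epsilon$ and degree
$$\widetilde O\left(\frac{\sigma k^{3/2}s}{(\epsilon/2)^{s+1}}\right)^{1+1/\gamma},\tag{1.1}$$
where $k$ is the intrinsic dimension and $\gamma$ is the tail parameter. This degree is the exponent of $d$ in their running times.

There are three reasons to hope that $k$ could be removed from the exponent. It might be the cost of pointwise inequalities, the cost of not trusting the marginal, or the cost of using polynomials at all. A lower bound on the sandwiching degree would leave all three possibilities open.

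We rule them out. Plain learning under one fixed, known subgaussian distribution already requires the exponent $(k\sigma/\epsilon)^2$, and this exponent suffices even for testable learning.

### 1.1 Our Results

We work in the setting of [KSV26]. The tail constants are fixed, so no hardness can come from rescaling.

**Definition 1.1 (Instances).** A $(k,\sigma,\gamma)$-*instance* consists of a class $\mathcal F$ of concepts $f:\mathbb R^d\to\{\pm1\}$ and a distribution $\mathcal D$ with the following properties.

1. Each $f\in\mathcal F$ has the form $F(Wx)$, where $W$ has at most $k$ rows and these are orthonormal.
2. For each $f\in\mathcal F$ and $\rho\ge0$, we have $\Pr_{x\sim\mathcal D}[\exists x':\|x'-x\|\le\rho,\ f(x')\ne f(x)]\le\sigma\rho$.
3. For each unit vector $w$ and $\lambda\ge0$, we have $\Pr_{x\sim\mathcal D}[|w\cdot x|\ge\lambda]\le4\exp(-(\lambda/9)^{1+\gamma})$.

The case $\gamma=1$ is the subgaussian one.

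**Theorem 1.2 (Main Theorem).** *Let $k$ be sufficiently large, $\sigma\ge1$, $\epsilon\in(0,1/4]$, $\ell=(k\sigma/\epsilon)^2$ and $d\ge\ell^2$.*

1. *There is an explicit $(k,\sigma,1)$-instance, with $\mathcal D$ isotropic, on which statistical query learning to error $\epsilon$ from noiseless labels requires $d^{\Omega(\ell)}$ queries or tolerance $d^{-\Omega(\ell)}$.*
2. *Assume that LWE is exponentially hard, and let $k\ge\log^3(\ell\log d)$. There is an explicit $(k,\sigma,1)$-instance on which achieving error $10\,\mathrm{opt}+\epsilon$ requires time $d^{\Omega(\ell/\log^3(\ell\log d))}$.*

*In both parts the learner knows $\mathcal F$ and $\mathcal D$.*

Theorem 3.2 extends this to all $\gamma\ge1$, and Appendix A gives the matching upper bound. The table shows how the role of $k$ changes with the marginal.

| Marginal | Upper bound | Lower bound |
|---|---|---|
| Gaussian | $O(1)$ [KOS08] | trivial |
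| Uniform on $\{\pm1\}^d$ | $O(k)$ (Proposition 4.3) | $\Omega(k)$, from parities as in [CKKMS24] |
| Subgaussian, prior work | $\widetilde O(k^3)$ [KSV26]; $\widetilde O(k^2)$ via [KW25] | $\Omega(k)$ |
| Subgaussian, this work | $O(k^2)$ | $\Omega(k^2)$ |

*Table 1: The exponent of $d$ in agnostic learning, for constant $\sigma$ and $\epsilon$. The lower bounds are for statistical queries.*

The construction has two further consequences. The degree (1.1) can be improved by at most a factor $\widetilde O(s\sqrt k/\epsilon)$ inside the parentheses, for every $s$ and every $\gamma\ge1$ (Theorem 4.1). The hard concepts can also be made convex, with exponent $k^{3/2}$ (Theorem 4.2).

The results have two limits. For $\gamma<1$ the subgaussian lower bound still applies, but it does not match the upper bound, and we leave that gap open. Also, our marginals are far from Gaussian, so we say nothing about the Gaussian bounds in [KSV26, Table 1].

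### 1.2 Our Techniques

**Trading Dimension for Margin.** An inner product of $km$ bits is determined by $k$ sums of $m$ terms each. After normalization, changing one bit moves the vector of sums by only $1/\sqrt m$. Suppose instead that the sums, reduced modulo 2, form a word of a good error-correcting code. Changing the inner product then changes $\Omega(k)$ sums, so the margin is $\Omega(\sqrt{k/m})$. A margin $\rho$ therefore accommodates about $k^2/\rho^2$ bits. Placing these hard examples in a region of mass $O(\epsilon)$ lets us take $\rho\approx\epsilon/\sigma$.

This codeword is Merlin's message in the protocol of Aaronson and Wigderson [AW09]. The protocol was applied to hardness of approximation in [ARW17], and Rubinstein [Rub18] introduced algebraic geometry codes to remove its logarithmic overhead. We borrow both ingredients. Our contribution is to realize the message as an orthogonal projection of a subgaussian vector whose distribution does not depend on the secret.

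**Subgaussian Tails from Secret Sharing.** The coordinates of an encoded example are strongly correlated, which can create heavy directions. We split each coordinate into three random additive shares. Sums are preserved, and the resulting vector consists of two parts that each have independent coordinates. It is therefore subgaussian, whatever was encoded.

### 1.3 Applications

**Testable Learning and Distribution Shift.** Learners in these models are in particular learners under the target marginal. For subgaussian targets we obtain complexity $d^{\widetilde\Theta(k^2\sigma^2/\epsilon^2)}$ in both models, assuming LWE. In the worst case, their extra guarantees cost only logarithmic factors in the exponent.

**Hypercontractive Marginals.** For tolerant testing, PQ learning and heavy contamination, [KSV26] also assume hypercontractivity. Using $\log d$ shares instead of three gives our distribution this property (Theorem 5.1).

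### 1.4 Related Work

**Low Intrinsic Dimension.** The closest earlier lower bound we know is due to Chandrasekaran, Klivans, Kontonis, Meka and Stavropoulos [CKKMS24]. They use parities on the hypercube to obtain an exponent that is at most linear in $k$. Proposition 4.3 shows that no example on the uniform hypercube can do better.

Koehler and Wu [KW25] give the exponent $\widetilde O(k/\varsigma^2)\log(1/\epsilon)$ for smoothed agnostic learning with perturbation size $\varsigma$. Taking $\varsigma=\epsilon/(\sigma\sqrt k)$ gives a plain agnostic learner that matches Theorem 1.2 up to logarithmic factors in the exponent.

**Gaussian Lower Bounds.** Statistical query bounds with exponent $1/\epsilon^2$ are known for agnostic learning [DKPZ21] and for distribution shift [DIKM26], and [DK26] treats smoothed learning. By [KOS08], no Gaussian example can force a dependence on $k$ in agnostic learning when $\sigma$ is fixed.

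**Cryptographic Hardness.** Adding precomputed features to an example goes back to Kearns and Valiant [KV94]. Lattice assumptions have been used for intersections of halfspaces [KS09], Gaussian halfspaces [Tie23, DKR23] and juntas [Var26].

## 2 Preliminaries

Logarithms are base 2, concepts are Borel, and $\|g\|_s=(\mathbb E_{\mathcal D}|g|^s)^{1/s}$. The $(\epsilon,s)$-*sandwiching degree* of $f$ is the least degree of polynomials $p_{\rm down}\le f\le p_{\rm up}$ with $\|p_{\rm up}-p_{\rm down}\|_s\le\epsilon$. We write $\mathrm{opt}$ for the least error of a concept in $\mathcal F$. Learners succeed with probability at least $2/3$.

For a prime $q$ and $a\in\mathbb F_q=\{0,\dots,q-1\}$, let $|a|_q$ be the distance from $a/q$ to $\mathbb Z$. Let $\chi(a)=1$ if $a<q/2$, and $\chi(a)=-1$ otherwise. For $q=2$ this is $(-1)^a$.

A statistical query (SQ) algorithm asks for expectations of functions $\phi(x,y)\in[-1,1]$ and receives them up to a given tolerance. The next lemma is the standard argument for parities [BFJ+94].

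**Lemma 2.1.** *Let $(z,x)$ be jointly distributed, with $z$ uniform on $\mathbb F_2^n$ and $n\ge8$. Let $G$ be an event of positive probability that is determined by $x$ and independent of $z$. For a secret $t\in\mathbb F_2^n$, let the label be $\chi(\langle z,t\rangle)$ on $G$ and $-1$ elsewhere. No SQ algorithm making at most $2^{n/4}$ queries of tolerance $2^{-n/4}$ achieves error $\Pr[G]/4$ for every $t$.*

*Proof.* Write a query as $\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$. Its expectation is a number independent of $t$, plus
$$\Pr[G]\cdot\mathbb E[\phi_1(x)\chi(\langle z,t\rangle)\mid G].$$
By Bessel's inequality, the second term exceeds $2^{-n/4}$ in absolute value for at most $2^{n/2}$ secrets. Let the oracle return the first term whenever that answer is legal.

Fix the algorithm's coins. It then outputs the same hypothesis $h$ for all but $2^{3n/4}$ secrets. This $h$ is accurate only if $\mathbb E[h(x)\chi(\langle z,t\rangle)\mid G]\ge1/2$, which holds for at most four secrets. For random $t$, the success probability is at most $2^{-n/4}+4\cdot2^{-n}<2/3$. ∎

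We measure time by circuit size, including the cost of evaluating the hypothesis, so a learner may have the instance built in. Real numbers are given to $\mathrm{poly}(d)$ bits.

**Assumption 2.2 (Exponential Hardness of LWE [Reg09]).** Let $q$ be the least prime with $q\ge n^3$, and let $t\in\mathbb F_q^n$ be uniform. A sample is $(z,\langle z,t\rangle+e)$, where $z$ is uniform and $e$ is a rounded Gaussian of standard deviation $n$. For some $c>0$ and all large $n$, no algorithm running in time $2^{cn}$ distinguishes such samples from uniform pairs with advantage $1/2$.

The best known attacks take time $2^{\Theta(n)}$ [HKM18]. The *rounding variant* [BPR12] makes the same assertion for $(z,\chi(\langle z,t\rangle))$ versus $(z,\chi(u))$, with $u$ uniform.

## 3 Main Result

We use the following parameters throughout.

**Assumption 3.1 (Parameters).** Let $\gamma\ge1$, $\sigma\ge1$ and $\epsilon\in(0,1/4]$, and let $k$ be sufficiently large in terms of $\gamma$. Put
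$$\ell=(k\sigma/\epsilon)^{1+1/\gamma},\qquad X=\ell\log(2d/\ell).$$
We require $d\ge\ell$. If $\gamma>1$, we also require $d\le2\ell$.

There are $2^{\Theta(X)}$ monomials of degree at most $\ell$, so the next theorem says that polynomial regression is essentially optimal. Proposition A.2 shows that larger $d$ adds little hardness when $\gamma>1$.

**Theorem 3.2 (Main Theorem, restated).** *Under Assumption 3.1, the following hold.*

1. *There is a $(k,\sigma,\gamma)$-instance, isotropic if $\gamma=1$, on which SQ learning to error $\epsilon$ from noiseless labels requires $2^{\Omega(X)}$ queries or tolerance $2^{-\Omega(X)}$.*
2. *Let $k\ge(\log X)^{3\gamma}$. Under Assumption 2.2, there is a $(k,\sigma,\gamma)$-instance on which achieving error $10\,\mathrm{opt}+\epsilon$ requires time $2^{\Omega(X/\log^3X)}$. Under the rounding variant, this holds even for noiseless labels.*

When $d\ge\ell^2$ we have $\frac12\ell\log d\le X\le\ell\log d$, which gives Theorem 1.2.

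### 3.1 Testing the Trace of a Matrix

We first find a few bilinear measurements that robustly detect a nonzero trace. We use one external result.

**Fact 3.3 ([GS96]).** *For each $r=8^i$ with $i\ge1$, there is an explicit function field over $\mathbb F_{64}$ with genus at most $r$ and at least $7r$ rational places.*

**Lemma 3.4.** *Let $r$ be a power of $8$, let $q$ be $2$ or a prime at least $6r$, and put $L=\lceil\log q\rceil$. There are $\kappa\le216rL$ pairs $u_j,v_j\in\mathbb F_q^r$ such that every $A\in\mathbb F_q^{r\times r}$ with $\operatorname{tr}A\ne0$ satisfies*
$$\sum_{j=1}^{\kappa}|u_j^\top Av_j|_q^2\ge r/8.$$
*For $q=2$ we have $\kappa=216r$.*

*Proof.* We choose a field $\mathbb K\supseteq\mathbb F_q$ and an $r$-dimensional code in $\mathbb K^{6r}$ with the following property: every nonzero linear combination of coordinatewise products of two codewords has weight at least $2r$.

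- If $q\ge6r$, take $\mathbb K=\mathbb F_q$ and evaluate the polynomials of degree below $r$ at $6r$ points.
- If $q=2$, take $\mathbb K=\mathbb F_{64}$. For $r=1$ use the repetition code. Otherwise fix a rational place $\mathfrak p$ in Fact 3.3. The Riemann–Roch space $\mathcal L(2r\mathfrak p)$ has dimension at least $r$. Evaluate an $r$-dimensional subspace of it at $6r$ other rational places. These functions and their products lie in $\mathcal L(4r\mathfrak p)$, whose nonzero elements have at most $4r$ zeros.

Choose a generator matrix whose columns $g_1,\dots,g_{6r}$ include the standard basis of $\mathbb K^r$. The word $(g_j^\top Ag_j)_j$ is a combination of products of two codewords, and its entries include the diagonal of $A$. If $\operatorname{tr}A\ne0$, it therefore has weight at least $2r$.

For $q=2$, write $g_j=\sum_{a=1}^6\omega_ag_{j,a}$, where $\omega_1,\dots,\omega_6$ is a basis of $\mathbb K$ and $g_{j,a}\in\mathbb F_2^r$. Use all pairs $(g_{j,a},g_{j,b})$. If $g_j^\top Ag_j\ne0$, one of these 36 pairs contributes $1/4$ to the sum.

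For odd $q$, use the pairs $(2^ag_j,g_j)$ with $0\le a<L$. A nonzero $b$ has $|b|_q\ge1/q$, and $|2b|_q=2|b|_q$ whenever $|b|_q<1/4$. Hence $|2^ab|_q\ge1/4$ for some $a<L$. Each nonzero entry of the word thus contributes at least $1/16$. ∎

### 3.2 Embedding Inner Products

**Proposition 3.5.** *Suppose Assumption 3.1 holds. Let $q$ be $2$ or a prime at least $k$, let $L=\lceil\log q\rceil$, and let $P\ge3$ be an integer. Assume that*
$$k\ge250L,\qquad \ell\ge10^6L^2Pk.\tag{3.1}$$
*Then there are an integer $n\ge10^{-10}X/(L^3P)$, a randomized map $\mathrm{Enc}:\mathbb F_q^n\to\mathbb R^d$, a halfspace $G$, and concepts $(f_t)_{t\in\mathbb F_q^n}$ such that, for every $z$ and $x=\mathrm{Enc}(z)$:*

1. *The class $\{f_t\}$ and the law of $x$ form a $(k,\sigma,\gamma)$-instance.*
2. *We have $\Pr[x\in G]=4\epsilon$. Moreover, $f_t(x)=\chi(\langle z,t\rangle)$ if $x\in G$, and $f_t(x)=-1$ otherwise.*

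*Proof.* **Parameters.** Let $r$ be the largest power of $8$ with $216rL\le k-1$, so that $r\ge k/(2000L)$. Take the pairs $(u_j,v_j)_{j\le\kappa}$ from Lemma 3.4, and set
$$m=\left\lfloor\frac{r\ell}{400LPk^2}\right\rfloor,\qquad N=\lceil\log(2d/\ell)\rceil,\qquad n=rmN,\qquad\tau=d^{\frac1{1+\gamma}-\frac12}.$$
By (3.1) we have $m\ge1$. Hence $m\ge r\ell/(800LPk^2)$, which gives the stated bound on $n$. View $z$ and $t$ as tuples $(Z_1,\dots,Z_m)$ and $(T_1,\dots,T_m)$ of $r\times N$ matrices.

**The encoding.** For each index $\iota=(j,i,a,\beta)$ with $j\in[\kappa]$, $i\in[m]$, $0\le a<L$ and $\beta\in\{0,1\}^N$, let
$$b_\iota(z)=2^a\,u_j^\top Z_i\beta\in\mathbb F_q.$$
Independently for each $\iota$, draw $P$ *shares* in $\mathbb F_q$, uniformly subject to their sum being $b_\iota(z)$. Record each share $c$ as the real number
$$\psi(c)=(2q-2-4c)/q\in[-2,2].$$
We call these $P$ coordinates the *group* of $\iota$.

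So far there are $\kappa mLP2^N\le(\ell/400)(4d/\ell)\le d-1$ coordinates. Append independent copies of $\psi(c)$, with $c$ uniform, to obtain $\xi\in\mathbb R^{d-1}$. Draw $x_0$ independently and uniformly from $[-\sqrt3,\sqrt3]$, and put
$$\mathrm{Enc}(z)=(x_0,\tau\xi),\qquad G=\{x_0\ge\theta\},$$
where $\theta$ is chosen so that $\Pr[G]=4\epsilon$.

**Tails.** Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(1)}$ keeps the first coordinate of each group and $\xi^{(2)}$ keeps all other coordinates. Any proper subset of the shares in a group is uniform. Each of the two vectors therefore has independent, mean-zero coordinates in $[-2,2]$.

For $\|w\|\le1$, Hoeffding's inequality gives
$$\Pr[|\tau w\cdot\xi^{(i)}|\ge\lambda]\le2\exp(-\lambda^2/(8\tau^2)).$$
The probability is zero unless $\lambda\le2\tau\sqrt d=2d^{1/(1+\gamma)}$. In that range $\tau^{-2}\ge(\lambda/2)^{\gamma-1}$, so
$$\frac{\lambda^2}{8\tau^2}\ge\frac12(\lambda/2)^{1+\gamma}\ge(\lambda/3)^{1+\gamma}.$$
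A unit linear form in $x$ is a sum of two such terms and a term bounded by $\sqrt3$. A union bound at level $\lambda/3$ gives condition 3 of Definition 1.1 for $\lambda\ge9$. For smaller $\lambda$ the condition is trivial.

**The projection.** Expand the entries of $T_i^\top v_j\in\mathbb F_q^N$ in binary:
$$T_i^\top v_j=\sum_{a<L}2^a\beta_{j,i,a},\qquad\beta_{j,i,a}\in\{0,1\}^N.$$
Define $W_t\in\mathbb R^{\kappa\times(d-1)}$ as follows. Row $j$ equals $(mLP)^{-1/2}$ on the $mL$ groups indexed by $(j,i,a,\beta_{j,i,a})$, and it is zero elsewhere. The rows have unit length and disjoint supports, so they are orthonormal.

In $\mathbb F_q$, the shares selected by row $j$ add up to
$$\sum_{i,a}2^au_j^\top Z_i\beta_{j,i,a}=u_j^\top A(z)\,v_j,\qquad\text{where } A(z)=\sum_iZ_iT_i^\top.$$
Note that $\operatorname{tr}A(z)=\langle z,t\rangle$. If $\xi$ and $\xi'$ are possible outcomes for $z$ and $z'$, the definition of $\psi$ gives
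$$\frac{\sqrt{mLP}}4\,\bigl(W_t(\xi'-\xi)\bigr)_j\equiv\frac{u_j^\top(A(z)-A(z'))v_j}{q}\pmod 1.$$
By Lemma 3.4,
$$\langle z,t\rangle\ne\langle z',t\rangle\quad\Longrightarrow\quad\|W_t\xi-W_t\xi'\|^2\ge\frac{2r}{mLP}.\tag{3.2}$$

Put $\Delta=\tau\sqrt{2r/(mLP)}$. Assumption 3.1 gives
$$\tau^2(k\sigma/\epsilon)^2=\ell\,(\ell/d)^{(\gamma-1)/(\gamma+1)}\ge\ell/2.$$
Hence $\Delta^2\ge800\tau^2k^2/\ell\ge(20\epsilon/\sigma)^2$.

**The concepts.** Let $K_t$ be the finite set of points $\tau W_t\xi$, where $\xi$ is a possible outcome for some $z$ with $\chi(\langle z,t\rangle)=1$. Define
$$f_t(x_0,x')=1\quad\Longleftrightarrow\quad x_0\ge\theta\ \text{ and }\ \operatorname{dist}(W_tx',K_t)\le\Delta/2.$$
This concept has intrinsic dimension at most $\kappa+1\le k$. Part 2 follows from (3.2).

It remains to check smoothness. Suppose that moving $\mathrm{Enc}(z)$ by at most $\rho$ changes its label. Then one of the following holds.

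- We have $|x_0-\theta|\le\rho$. This has probability at most $\rho/\sqrt3\le0.6\sigma\rho$.
- We have $x_0>\theta+\rho$, and the distance test changes. By (3.2) this forces $\rho\ge\Delta/2\ge10\epsilon/\sigma$. The probability is then at most $4\epsilon\le0.4\sigma\rho$.

The total is at most $\sigma\rho$. ∎

Let $\mathcal D$ be the law of $\mathrm{Enc}(z)$ for uniform $z$. Definition 1.1 is preserved under mixtures, so $(\{f_t\},\mathcal D)$ is an instance. The distribution $\mathcal D$ does not depend on $t$.

**Remark 3.6 (The Binary Case).** For $q=2$ we have $\psi(c)=(-1)^c$, and $\xi$ is uniform on a binary linear code written with signs. Write $\xi^S=\prod_{i\in S}\xi_i$. If $S$ is a union of groups, then $\xi^S$ is a single parity of $z$. Otherwise $\mathbb E[\xi^S\mid z]=0$. Since $P\ge3$, it follows that $\mathcal D$ is isotropic when $\gamma=1$.

### 3.3 Proof of the Main Theorem

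*Proof of Theorem 3.2.* **Part 1.** Take $q=2$ and $P=3$. Condition (3.1) holds because $\ell/k\ge k^{1/\gamma}$ and $k$ is large. Then $n=\Omega(X)$, and Lemma 2.1 applies with $\Pr[G]/4=\epsilon$.

**Part 2.** Let $n_0=\lfloor10^{-13}X/\log^3X\rfloor$, let $q$ be the least prime with $q\ge n_0^3$, and take $P=3$. Since $X\ge k$ is large, we have $q\ge k$ and $L\le4\log X$. Also $\ell/k\ge k^{1/\gamma}\ge\log^3X$, so (3.1) holds. Proposition 3.5 then gives $n\ge n_0$.

Given a challenge sample $(z,b)$ in dimension $n_0$, extend $z$ by uniform entries to length $n$, and regard the secret as extended by zeros. Output $x=\mathrm{Enc}(z)$, with label $\chi(b)$ if $x\in G$ and $-1$ otherwise. This takes time $\mathrm{poly}(d)$, and the marginal is $\mathcal D$ in both cases below. Run a time-$T$ learner on these examples to obtain $h$.

- Suppose the samples are LWE samples with $t\ne0$. Then $\langle z,t\rangle$ is uniform, and adding $e$ changes $\chi$ with probability at most $2\,\mathbb E|e|/q\le0.01$. Thus $\mathrm{opt}\le0.04\epsilon$. With probability at least $2/3$, the error of $h$ is at most $1.4\epsilon$, so its error conditioned on $G$ is at most $0.35$.
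- Suppose the samples are uniform. Conditioned on $G$, the label is independent of $x$, so every $h$ has conditional error at least $\frac12-\frac1{2q}\ge0.49$.

A constant number of fresh examples, with $x_0$ drawn conditioned on $G$, separates the two cases with advantage at least $1/2$. Therefore $\mathrm{poly}(T,d)\ge2^{cn_0}$.

Finally, $\ell\ge k^{1+1/\gamma}\ge\log^6X$, so $\log d\le\log\ell+X/\ell=o(n_0)$. Hence $T\ge2^{\Omega(n_0)}$. For the rounding variant, use the given sign as the label on $G$. The first case then has noiseless labels, and the rest is unchanged. ∎

## 4 Bounds for Polynomials, Convex Sets and the Hypercube

### 4.1 Polynomial Degree

The binary instance also resists ordinary polynomial approximation, with no pointwise constraints.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the instance of Theorem 3.2(1) contains a concept $f$ with the following property. For every $s\ge1$, and all polynomials $p$ and $p_{\rm down}\le f\le p_{\rm up}$ of degree at most $c\ell$,*
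$$\|f-p\|_s\ge(4\epsilon)^{1/s},\qquad\|p_{\rm up}-p_{\rm down}\|_s\ge2(4\epsilon)^{1/s}.$$

*Proof.* By Remark 3.6, each monomial $\xi^S$ correlates with at most one parity of $z$. For small $c$, the number of sets $S$ of size at most $c\ell$ is at most
$$(ed/(c\ell))^{c\ell}\le2^{c\log(e/c)X}<2^n.$$
Choose $t$ whose parity correlates with none of these monomials, and put $f=f_t$. Since $x_0$ is independent of $(z,\xi)$, we have $\mathbb E[pf\mid G]=0$. Thus
$$\mathbb E[\,|f-p|\mid G]\ge\mathbb E[(f-p)f\mid G]=1.$$
Adding this inequality for $p_{\rm up}$ and $p_{\rm down}$ gives $\mathbb E[p_{\rm up}-p_{\rm down}\mid G]\ge2$. Jensen's inequality and $\Pr[G]=4\epsilon$ finish the proof. ∎

For $\epsilon'\le1/2$, take $\epsilon=(\epsilon'/2)^s$. The $(\epsilon',s)$-sandwiching degree is then at least
$$c\left(\frac{\sigma k}{(\epsilon'/2)^s}\right)^{1+1/\gamma}.$$
For $\gamma\ge1$, the exponential growth in $s$ in (1.1) is therefore necessary, with the same base.

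### 4.2 Convex Sets

The concepts above are periodic in nature. At a loss of $\sqrt k$ in the exponent, they can be replaced by convex sets.

**Theorem 4.2.** *For large $k$ and $d\ge k^2$, there is a $(k,10,1)$-instance of convex sets, with $\mathcal D$ isotropic, on which SQ learning to error $\mathrm{opt}+0.2$ requires $d^{\Omega(k^{3/2})}$ queries or tolerance $d^{-\Omega(k^{3/2})}$.*

*Proof.* Use the construction of $\xi$ and $W_t$ with $q=2$, $P=3$ and the same $r$, but with
$$m=\lfloor\sqrt r/1000\rfloor,\qquad N=\lfloor\tfrac14\log d\rfloor.$$
This needs $3\kappa m2^N\le k^{3/2}d^{1/4}\le d$ coordinates. Pad $\xi$ to length $d$, take $x=\xi$, and label it by $\chi(\langle z,t\rangle)$. The tail bound, isotropy and (3.2) hold as before, and $n=\Omega(k^{3/2}\log d)$. By Lemma 2.1 with $G=\mathbb R^d$, it suffices to find, for each $t$, a suitable convex concept with error at most $0.02$.

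Let $y=W_t\xi$. Given $z$, the sum of each group has mean $0$, variance $3$ and fourth moment at most $27$. The coordinates $y_j$ are then independent, with $\mathbb Ey_j^2=1$ and $\mathbb Ey_j^4\le3$. Call $y$ *typical* if $|\|y\|^2-\kappa|\le10\sqrt\kappa$. By Chebyshev's inequality, $y$ is typical with probability at least $0.98$.

Let $K$ be the convex hull of the typical outcomes with label $1$. Let $y$ be such an outcome, and let $y'$ be a typical outcome with label $-1$. By (3.2), $\|y-y'\|^2\ge2r/(3m)\ge40\sqrt\kappa$. Hence
$$2y'\cdot(y'-y)=\|y-y'\|^2+\|y'\|^2-\|y\|^2\ge20\sqrt\kappa.$$
The left side is affine in $y$, so it is at least $20\sqrt\kappa$ throughout $K$. Since $\|y'\|\le4\sqrt\kappa$, we get $\operatorname{dist}(y',K)\ge1$.

Put $\varphi(x)=\operatorname{dist}(W_tx,K)$. For each $\theta\in(0,1)$, the convex set $\{\varphi\le\theta\}$ classifies all typical outcomes correctly. Call $\theta$ *bad* if $\Pr[|\varphi-\theta|\le\rho]>10\rho$ for some $\rho>0$. By the Hardy–Littlewood maximal inequality, the bad values have Lebesgue measure at most $3/5$. Choose $\theta\in(0,1)$ that is not bad. Since $\varphi$ is $1$-Lipschitz, the resulting concept has $10$-smooth boundary. ∎

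### 4.3 The Hypercube

Apart from $x_0$, our binary marginal is uniform on a linear subcode of the hypercube. The whole hypercube would not work.

For a nonconstant concept $f=F(Wx)$, let $\delta(y)$ be the distance from $y$ to the boundary of $\{F=1\}$. This function is $1$-Lipschitz, and smoothness gives
$$\Pr[\delta(Wx)<\rho]\le\sigma\rho.\tag{4.1}$$

**Proposition 4.3.** *Let $\mathcal D$ be uniform on $\{\pm1\}^d$, and let $f$ have intrinsic dimension $k$ and $\sigma$-smooth boundary. Some polynomial $p$ of degree at most $16k\sigma^2/\epsilon^4$ satisfies $\|f-p\|_1\le\epsilon$.*

*Proof.* Let $\rho=\epsilon/(2\sigma)$. The function $\Phi=F\cdot\min\{1,\delta/\rho\}$ is $(1/\rho)$-Lipschitz, and $\|f-\Phi(Wx)\|_1\le\epsilon/2$ by (4.1). The total influence of $\Phi(Wx)$ is at most $\sum_i\|We_i\|^2/\rho^2\le k/\rho^2$. Its Fourier weight above degree $4k/(\rho\epsilon)^2$ is therefore at most $\epsilon^2/4$, and we truncate there. ∎

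## 5 Applications

### 5.1 Testable Learning and Distribution Shift

When the marginal equals its target, a tester-learner accepts and achieves error $\mathrm{opt}+\epsilon$. When the training and test distributions coincide and have the target marginal, a learner in the distribution-shift (TDS) model accepts and achieves error $3\,\mathrm{opt}+\epsilon$. Both parts of Theorem 3.2 therefore apply to both models.

Conversely, Proposition A.1 can replace the degree bound used in [KSV26, Theorems 5.2 and 5.8], which rest on the reductions of [GKK23, CKKSV24]. This gives running time $d^{\widetilde O(\ell)}$. In the parameter range of Theorem 3.2, the exponent $\ell=(k\sigma/\epsilon)^{1+1/\gamma}$ is thus optimal up to logarithmic factors.

### 5.2 Hypercontractive Marginals

Tolerant tester-learners, PQ learners and learners for heavy contamination all yield ordinary learners on clean, noiseless data. It suffices to set the accuracy, and the allowed total variation distance or rejection rate, to $\epsilon/2$. The next theorem shows that the hypercontractivity assumed for these tasks in [KSV26] does not remove the hardness.

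**Theorem 5.1.** *Suppose Assumption 3.1 holds and $d\le2\ell$. There is a $(k,\sigma,\gamma)$-instance such that*
$$\|p\|_s\le(256s)^{\deg p}\,\|p\|_1\qquad\text{for all polynomials $p$ and all $s\ge2$},$$
*on which SQ learning to error $\epsilon$ from noiseless labels requires $2^{\Omega(\ell/\log\ell)}$ queries or tolerance $2^{-\Omega(\ell/\log\ell)}$.*

*Proof.* Take $q=2$ and $P=\lceil\log d\rceil$. Condition (3.1) holds because $\ell/k\ge\ell^{1/(1+\gamma)}$. Lemma 2.1 gives the lower bound.

For the norm inequality, first let $p$ be a polynomial of degree $\nu$ in $\xi$ alone. Since $\xi$ is uniform on a linear code, any two monomials are either equal on the support or orthogonal. After merging equal monomials, $\|p\|_2$ equals the $\mathcal L_2$ norm of $p$ under the uniform distribution $U$ on the cube.

Let $s$ be even. Every Fourier coefficient of $p^s$ is at most $\mathbb E_Up^s$ in absolute value. By Remark 3.6, only unions of at most $s\nu/P$ groups contribute to $\mathbb E_{\mathcal D}p^s$, and there are at most $d^{s\nu/P}\le2^{s\nu}$ of these. Bonami's hypercontractive inequality for $U$ now gives
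$$\|p\|_s\le(2\sqrt s)^\nu\|p\|_2.$$

A polynomial of degree $\nu$ in $x_0$ is bounded on $[-\sqrt3,\sqrt3]$ by $\nu+1\le2^\nu$ times its $\mathcal L_2$ norm, as its Legendre expansion shows. Conditioning on $x_0$, we obtain $\|p\|_s\le(4\sqrt s)^\nu\|p\|_2$ for every polynomial $p$ of degree $\nu$ in $x$.

The case $s=4$, together with $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, gives $\|p\|_2\le64^\nu\|p\|_1$. Rounding a general $s\ge2$ up to an even integer completes the proof. ∎

## References

- **[ARW17]** A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS 2017.
- **[AW09]** S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- **[BFJ+94]** A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
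- **[BPR12]** A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. EUROCRYPT 2012.
- **[CKKMS24]** G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka, K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. COLT 2024.
- **[CKKSV24]** G. Chandrasekaran, A. Klivans, V. Kontonis, K. Stavropoulos, A. Vasilyan. Efficient discrepancy testing for learning with distribution shift. NeurIPS 2024.
- **[DIKM26]** I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- **[DK26]** I. Diakonikolas, D. Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191.
- **[DKN10]** I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. FOCS 2010.
- **[DKPZ21]** I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT 2021.
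- **[DKR23]** I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.
- **[GKK23]** A. Gollakota, A. Klivans, P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.
- **[GS96]** A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 1996.
- **[HKM18]** G. Herold, E. Kirshanova, A. May. On the asymptotic complexity of solving LWE. *Des. Codes Cryptogr.*, 2018.
- **[KKMS08]** A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
- **[KOS08]** A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS 2008.
- **[KS09]** A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 2009.
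- **[KSV26]** A. Klivans, K. Stavropoulos, A. Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.
- **[KV94]** M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 1994.
- **[KW25]** F. Koehler, B. Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint, 2025.
- **[Reg09]** O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- **[Rub18]** A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
- **[Tie23]** S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.
- **[Var26]** G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.

## Appendix A: Matching Upper Bounds

This appendix is included to certify that the lower bounds are tight. The method is the FT-mollification of [DKN10]. Constants may depend on $s$, $\gamma$ and the tail constants.

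**Proposition A.1.** *For any $\gamma>0$, every concept in a $(k,\sigma,\gamma)$-instance has $(\epsilon,s)$-sandwiching polynomials of degree $\nu=O((k\sigma/\epsilon^s)^{1+1/\gamma})$. The absolute values of their coefficients sum to $(d\nu)^{O(\nu)}$.*

In particular, $\mathcal L_1$ polynomial regression [KKMS08] learns agnostically in time $2^{O(X)}$.

*Proof.* Let $f=F(Wx)$ be nonconstant. Write $y=Wx$ and put $\rho=(\epsilon/768)^s/(2\sigma)$. Let $\zeta$ have independent coordinates with density proportional to $(\sin(\omega u)/u)^4$, where $\omega=2\sqrt k/\rho$. Each coordinate has variance $3/(4\omega^2)$, so $\mathbb E\|\zeta\|^2\le\rho^2/4$.

The characteristic function of $\zeta$ is supported in the ball of radius $B=8k/\rho$. For bounded $\Phi$, put $\widetilde\Phi(y)=\mathbb E\,\Phi(y+\zeta)$. By Bernstein's inequality, derivatives of $\widetilde\Phi$ of order $j$ along unit vectors are bounded by $B^j\sup|\Phi|$.

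Let $H=\rho^2/(\rho+\delta)^2$, with $\delta$ as in (4.1). We have three pointwise bounds.

- By Chebyshev's inequality, $|\widetilde F-F|\le2\min\{1,\rho^2/\delta^2\}\le8H$.
- With probability at least $1/2$ we have $\|\zeta\|\le\rho$, and then $H(y+\zeta)\ge H(y)/4$. Thus $\widetilde H\ge H/8$.
- We always have $H(y+\zeta)\le(1+\|\zeta\|/\rho)^2H(y)$. Thus $\widetilde H\le3H$.

Hence $\Phi_\pm=\widetilde F\pm64\widetilde H$ satisfy $\Phi_-\le F\le\Phi_+$ and $|\Phi_\pm|\le65$. By (4.1),
$$\mathbb EH^s\le\mathbb EH\le\int_0^1\sigma\rho\,u^{-1/2}\,du=2\sigma\rho.$$
Therefore $\|\Phi_+-\Phi_-\|_s\le384(2\sigma\rho)^{1/s}=\epsilon/2$.

For even $\nu$, let $Q_\pm$ be the Taylor polynomial of $\Phi_\pm$ of degree $\nu-1$ at the origin. Its error is at most the polynomial $R(y)=65(B\|y\|)^\nu/\nu!$. So $Q_--R$ and $Q_++R$ sandwich $F$, with gap at most $\Phi_+-\Phi_-+4R$.

The unit sphere in $\mathbb R^k$ has a $\frac12$-net of size at most $5^k$. Together with the tail bound, this gives
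$$(\mathbb E\|y\|^j)^{1/j}=O(j^{1/(1+\gamma)})\qquad\text{for } j\ge k.\tag{A.1}$$
It follows that $\|R\|_s\le65\,\bigl(O(B\nu^{-\gamma/(1+\gamma)})\bigr)^\nu$. If $\nu$ is a large constant multiple of $B^{1+1/\gamma}$, this is at most $65\cdot2^{-\nu}\le\epsilon/8$. The coefficient bound follows from the derivative bound after substituting $y=Wx$. ∎

Finally, tails lighter than Gaussian remove $d$ from the base of the exponential.

**Proposition A.2.** *Fix $\gamma>1$ and let $\ell=(k\sigma/\epsilon)^{1+1/\gamma}$. Every $(k,\sigma,\gamma)$-instance with known marginal can be learned agnostically in time $\mathrm{poly}(d)\cdot2^{O(\ell\log\ell)}$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E\,xx^\top$. Applying (A.1) to the top $j$ eigenvectors gives $j\lambda_j=O(j^{2/(1+\gamma)})$. Since $\gamma>1$, the eigenvalues decay polynomially. Choose $J=\ell^{O(1)}$ with $65B\sqrt{k\lambda_J}\le\epsilon$, using the notation above with $s=1$. Let $\Pi$ project onto the top $J$ eigenvectors, with $\Pi=I$ if $J\ge d$.

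Since $\Phi_+$ is $65B$-Lipschitz, we have $\|\Phi_+(Wx)-\Phi_+(W\Pi x)\|_1\le\epsilon$. The bound (A.1) also holds for $W\Pi x$. Hence $Q_+(W\Pi x)$ is within $2\epsilon$ of $f$ in $\mathcal L_1$. This is a polynomial of degree $O(\ell)$ in $J$ known variables, so regression in those variables, after rescaling $\epsilon$, has the stated running time. ∎
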